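# Provable Robustness to Real-Time Simulation Attacks for Quantum Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Barooti, Głuch and Urbanke showed that quantum samples let a learner certify that test inputs supplied by an adversary have nearly the right distribution. They also identified the attack that remains: the adversary can replace the real input by a simulated one, so that a car correctly classifies a road it is not on. We show that this attack can be defeated when the quantum data is correlated in time.

In our model nature runs a Markov chain coherently and emits one frame per round. The learner is quantum, knows the source exactly, receives the first frame untampered, and may abort. The adversary must deliver each frame before the next one is emitted. It is computationally unbounded, and there is no secret key. For chains satisfying three classical conditions, and for most public choices of signs on the transition amplitudes, we prove that with high probability every label the learner outputs is the one that actually occurred. For a noisy walk on $n$-bit strings the failure probability is $e^{-\Omega(n)}$ over $e^{\Omega(n)}$ rounds. For the same walk, a computationally unbounded learner can also correct tampering with a small constant fraction of the qubits of every frame. For walks on graphs of large girth no signs are needed, and a bounded lookahead is tolerated. With classical frames the label guarantee is impossible for these same chains.

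## 1 Introduction

An adversary placed between a sensor and a classifier can often make the classifier fail [Szegedy et al., 2014]. Most defenses limit the changes that the adversary may make. Others allow any change and let the learner abstain [Goldwasser et al., 2020]. Barooti et al. [2021] pursued the second goal with quantum samples $\sum_x\sqrt{\mathcal D(x)}|x\rangle$. Given a circuit that approximately prepares this state, their learner forces the adversary to supply inputs whose law is close to $\mathcal D$.

Their paper also describes what this does not prevent. A camera sees a right turn. The adversary discards the image and supplies an independent sample that shows a left turn. The distribution and the classification are both correct, and the car leaves the road. We call this a *simulation attack*. Certified sampling has since been developed further [Chung et al., 2022, Głuch et al., 2023], up to classical verification with negligible error [Kalai et al., 2026]. These results certify the law of a sample, and a simulation attack does not change that law. The user of a classifier needs the prediction to be right about the world.

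We show that this stronger guarantee can be achieved when the data has memory. The real world does not stop when an adversary starts to simulate it. It continues to hold information about frames that the learner has already stored. For quantum frames, that information destroys an interference pattern which the learner can check.

All our protocols assume a quantum learner that has an exact model, receives one untampered initial frame, and may abort. The results are as follows.

- **Sparse chains** (Theorem 2). For labelled walks of degree $d$ on graphs of large girth, with ordinary nonnegative amplitudes, the probability of any wrong label in $T$ rounds is at most $T^2/d$. The adversary may look ahead by almost half the girth.
- **General chains** (Theorem 3, the main result). Under three conditions on the classical chain, and with generic public signs, a real-time adversary can do essentially nothing except cause an abort. The guarantee covers the joint law of the learner's data and the current state of the world.
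- **Noisy channels** (Theorem 4). For the noisy cube with generic signs and a real-time adversary, a computationally unbounded learner corrects tampering with a small constant fraction of the qubits. Its labels remain sound under arbitrary real-time tampering.
- **Limits** (Section 4.4). Classical frames and independent frames admit simple attacks. Every unlabelled stationary chain with a spectral gap can eventually be replaced by a simulation.

The closest earlier idea is quantum authentication with a recycled key or reusable entanglement [Barnum, 1999, Leung, 2002, Portmann, 2017, Fehr and Salvail, 2017]; see also Barnum et al. [2002]. There a cooperating sender runs an encoder designed for the purpose. Here the law of the data is prescribed, no tag is appended, and the entanglement between consecutive frames takes the place of the key. Physical watermarking [Mo and Sinopoli, 2009] and quantum-secured imaging [Malik et al., 2012] detect spoofing by probing the world with secret randomness, whereas our learner only listens.

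Our sources are sequentially generated matrix product states [Schön et al., 2005], as in quantum models of stochastic processes [Gu et al., 2012]. Our test is a version of one of the two projectors in the quantum walk of Szegedy [2004]. Our long-run attack adapts the Zeno idea that Nagaj et al. [2016] used against quantum money.

## 2 Preliminaries

Frames take values in a finite set $\mathcal X$ of size $N\ge3$. We write $x_{0:t}=(x_0,\dots,x_t)$. Vectors need not be normalized, and $\|\cdot\|$ is the Euclidean or operator norm.

A *sign pattern* is a function $\omega:\mathcal X^2\to\{\pm1\}$. Put $q=\lceil3\ln N\rceil$. We call $\omega$ *generic* if it is drawn at random with uniform, $4q$-wise independent values. Such patterns can be evaluated in time $\mathrm{polylog}\,N$. The symbol $\mathbb E$ denotes expectation over $\omega$, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for a random variable $Z$.

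**Fact 1** (Matrix Chernoff, a consequence of Tropp [2012, Theorem 1.1]). *Let $W_i$ be independent positive semidefinite $D\times D$ matrices with $\|W_i\|\le\rho$, whose means sum to a matrix of norm at most $\mu$. Then $\Pr[\|\sum_iW_i\|\ge s]\le De^{-s/\rho}$ for all $s\ge e^2\mu$.*

**Lemma 1.** *Let $\omega$ be generic. For $x\in\mathcal X$ let $c_x\in\mathbb R^D$, $D\le N^3$, have entries that are polynomials of degree at most two in the signs $\omega(x,\cdot)$. Suppose that $\|c_x\|^2\le\rho$ and $\|\sum_x\mathbb E\,c_xc_x^\top\|\le\mu$. Then $\Gamma=\|\sum_xc_xc_x^\top\|$ satisfies $\|\Gamma\|_q=O(\mu+\rho\log N)$.*

*Proof.* For fully independent signs, Fact 1 gives $\Pr[\Gamma\ge e^2\mu+3\rho\ln N+\rho s]\le e^{-s}$ for $s\ge0$, which implies the bound. In general,
$$\Gamma^q\le\operatorname{Tr}\Big(\sum_xc_xc_x^\top\Big)^q\le N^3\,\Gamma^q.$$
The trace has degree at most $4q$ in the signs, so its mean is the same as in the fully independent case. Finally, $N^{3/q}\le e$. ∎

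## 3 Overview

We call the learner the verifier $\mathbf V$ and the adversary the prover $\mathbf P$. Our question is:

> *Can $\mathbf V$ tell the real world from a perfect simulation of it?*

**Model.** Let $x_0,x_1,\dots$ be a Markov chain with initial law $\mathcal D$ and kernel $P$. Let $g:\mathcal X\to\mathcal Y$ be the ground truth and $\omega$ a sign pattern. Define
$$M(x,u)=\omega(x,u)\sqrt{P(x,u)},\qquad |p_x\rangle=\sum_uM(x,u)|u\rangle,$$
$$a(x_{0:t})=\sqrt{\mathcal D(x_0)}\prod_{i=1}^tM(x_{i-1},x_i).$$
Nature has a register $W$, the *world*, initialized to $\sum_x\sqrt{\mathcal D(x)}|x\rangle$. In round $t=0,1,\dots$ it applies the isometry
$$K:\ |x\rangle_W\mapsto|x\rangle_{F_t}|g(x)\rangle_{Y_t}|p_x\rangle_W.$$
It emits the frame $F_t$ and keeps the *record* $Y_t$. The value $y_t$ of the record is the direction in which the road really turns. Without tampering, the state after round $t$ is
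$$\Psi_t=\sum_{x_{0:t}}a(x_{0:t})\,|x_{0:t}\rangle_F\,|g(x_{0:t})\rangle_Y\,|p_{x_t}\rangle_W.\tag{1}$$
Measuring it gives the *honest law*, that of $(x_{0:t},g(x_{0:t}),x_{t+1})$ under the chain. The signs do not affect this law. If $P(x,\cdot)=\mathcal D$ and $\omega\equiv1$, the pairs $(F_t,Y_t)$ are the quantum examples of Bshouty and Jackson [1995].

The data $\mathcal D,P,g,\omega$ are public. The frame $F_0$ reaches $\mathbf V$ directly, and every later frame passes through $\mathbf P$. The prover sees the outputs of $\mathbf V$, but has no access to the registers held by nature or by $\mathbf V$. It applies an arbitrary isometry $|u\rangle\otimes b\mapsto\sum_z|z\rangle\otimes U_{z,u}b$ to the frame and its own memory. In particular,
$$\sum_zU_{z,u}^\dagger U_{z,u}=I\quad\text{for every }u.\tag{2}$$
The prover has *lookahead* $\Delta$ if it delivers frame $t$ just after receiving $F_{t+\Delta}$. It is *real-time* if $\Delta=0$.

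**Protocol.** Fix a delay $k\in\{1,2,\dots,\infty\}$. The verifier reads each label at once and the rest of the frame $k$ rounds later. Its *view* after round $t$ is thus $h_t=(g(x_{0:t}),x_{0:t-k})$. For a value $h$ of $h_{t-1}$ define the posterior
$$R_{h,z}(x)=\Pr[x_{t-1}=x\mid h_{t-1}=h,\ x_t=z],$$
with $R_{h,z}=0$ if the condition has probability zero. Let $|\sigma_{h,x}\rangle$ be the normalization of $\sum a(x_{0:t-1})|x_{0:t-1}\rangle$, where the sum is over paths with view $h$ and last frame $x$. For pairs $(h,x)$ of positive probability these vectors are orthonormal. Put
$$|B_{h,z}\rangle=\sum_x\omega(x,z)\sqrt{R_{h,z}(x)}\,|\sigma_{h,x}\rangle.$$
This is the state that the past should have if the present frame is $z$.

> **Protocol 1.** In round 0, measure and output the label of $F_0$. In round $t\ge1$, with current view $h$:
> 1. Measure the projector $\sum_z|B_{h,z}\rangle\langle B_{h,z}|\otimes|z\rangle\langle z|$ on the earlier frames and the new frame. Abort if the test fails.
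> 2. Measure and output the label of the new frame.
> 3. If $t\ge k$, measure and output frame $t-k$.

The test checks that the new frame fits the stored past. A classical prover would pass such a check by remembering the past and choosing another frame that fits it. A quantum prover that remembers the past destroys the superposition on which the test is made. Our analysis allows for any such memory, which is why the argument can be repeated in every round.

**Theorem 1** (Informal). *Suppose that each frame is hard to predict, that the posterior it induces on its predecessor determines it up to a short list, and that $P$ has small column sums. Then, in the model above and for most sign patterns, no real-time prover can make Protocol 1 output a label different from nature's record within a long horizon, except with small probability.*

**Discussion.** A trusted start is necessary, since otherwise $\mathbf P$ can run its own copy of nature from round 0. The option to abort is also necessary, since $\mathbf P$ can destroy every frame. Unlike Barooti et al. [2021], we do not treat approximate models or classical verifiers. The signs in Theorem 1 are a real assumption on the source and act as a public hash function. We therefore begin with a family of sources that does not need them.

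## 4 Protocols Against Simulation Attacks

We purify each measurement by copying its outcome to a register that is never modified again. We omit that register when it is determined by the others. Let $S_t$ be the linear contraction that describes round $t$ when $\mathbf V$ does not abort. All three proofs use the following hybrid argument, in the style of Bennett et al. [1997].

**Lemma 2.** *Let $\Phi_0$ be the state after round 0. Let $\Phi_0,\dots,\Phi_T$ be vectors in which all labels output so far agree with the records. If $\sum_{t=1}^T\|S_t\Phi_{t-1}-\Phi_t\|\le\delta$, then $\|S_t\cdots S_1\Phi_0-\Phi_t\|\le\delta$ for all $t\le T$. Moreover, $\mathbf V$ outputs a wrong label in rounds $0,\dots,T$ with probability at most $\delta^2$.*

*Proof.* The first claim is the triangle inequality. For the second, extend $S_t$ to an isometry that places the aborting branch in a fresh orthogonal subspace and fixes earlier aborted branches. It maps $\Phi_{t-1}$ to the sum of $\Phi_t$, the error $S_t\Phi_{t-1}-\Phi_t$, and an aborted branch with no wrong output. By induction the final state is within $\delta$ of a vector with no wrong output. ∎

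### 4.1 Sparse Chains

Let $G$ be a simple graph. Suppose that its edges are oriented and partitioned into classes $G_y$, $y\in\mathcal Y$, and that each vertex has in-degree and out-degree $d$ in each class.

The *labelled walk* on $G$ has frames $x_t=(y_t,s_t)$ with $g(x_t)=y_t$. The labels form an arbitrary Markov chain. Given the labels, $s_0$ is a uniform vertex and $s_t$ is a uniform out-neighbor of $s_{t-1}$ in $G_{y_t}$. We take $\omega\equiv1$.

We use the following form of Protocol 1 with $k=\infty$. The verifier stores one vertex register. Controlled on the new frame $(\hat y,z)$, it tests whether the stored register is the uniform superposition of the in-neighbors of $z$ in $G_{\hat y}$. If so, it uncomputes that register, outputs $\hat y$ and stores $z$. Otherwise it aborts.

**Theorem 2** (Sparse Chains). *If $G$ has girth greater than $2\Delta+6$, this protocol has the following properties.*

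- *(Completeness) If $\mathbf P$ forwards the frames, $\mathbf V$ never aborts and outputs the true labels.*
- *(Soundness) For every prover with lookahead $\Delta$, the probability that $\mathbf V$ outputs a wrong label within $T$ rounds is at most $T^2/d$.*

*Proof.* Every label is recorded, and its law given the past depends only on the previous label. We may therefore sample all labels in advance and fix them. We construct vectors of the form
$$\Phi_t=\sum_{\mathbf s=(s_t,\dots,s_{t+\Delta+1})}\sqrt{\Pr[\mathbf s]}\;|s_t\rangle_{\mathbf V}\,|s_{t+\Delta+1}\rangle_W\otimes b(s_t,\dots,s_{t+\Delta}).$$
Here the vectors $b(\cdot)$ belong to the prover and have norm at most one, and all outputs are correct. The initial state has this form with $b=|s_1,\dots,s_\Delta\rangle$.

Start round $t$ from $\Phi_{t-1}$. After nature's step the sum runs over paths $\mathbf s=(s_{t-1},\dots,s_{t+\Delta+1})$. The prover produces $\sum_\zeta|\zeta\rangle\otimes b_\zeta(\mathbf s)$, where $\sum_\zeta\|b_\zeta(\mathbf s)\|^2\le1$ and $b_\zeta(\mathbf s)$ does not depend on the last vertex. After the test,
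$$S_t\Phi_{t-1}=\sum_{\mathbf s}\ \sum_{\substack{\zeta=(\hat y,z)\\ s_{t-1}\to z\text{ in }G_{\hat y}}}\sqrt{\frac{\Pr[\mathbf s]}d}\;|\zeta\rangle\,|s_{t+\Delta+1}\rangle_W\otimes b_\zeta(\mathbf s).$$

In the terms with $z=s_t$ we have $\hat y=y_t$, because each edge lies in one class. Deleting the first vertex of $\mathbf s$ multiplies its probability by $d$. These terms therefore form a vector $\Phi_t$ of the required shape, whose $b$ is the average of $b_{(y_t,s_t)}(\mathbf s)$ over the $d$ choices of $s_{t-1}$.

In every other term, $z,s_{t-1},s_t,\dots,s_{t+\Delta+1}$ is a non-backtracking walk of length $\Delta+3$. By the girth assumption its endpoints determine it. These terms are thus mutually orthogonal, and their sum has squared norm at most
$$\frac1d\sum_{\mathbf s,\zeta}\Pr[\mathbf s]\,\|b_\zeta(\mathbf s)\|^2\le\frac1d.$$
Lemma 2 gives soundness. For completeness take $\Delta=0$ and the forwarding prover. Only the first kind of term occurs and $b$ is a fixed unit vector, so $\|\Phi_t\|=1$. ∎

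**An explicit example.** For odd $j\ge3$, Lazebnik and Ustimenko [1995] construct a $2^n$-regular bipartite graph on two copies of $\mathbb F_{2^n}^j$ with girth at least $j+5$. Each vertex has exactly one neighbor with any given first coordinate, and that neighbor is efficiently computable.

Take $j=2\Delta+3$ and color each edge by the sum of the first coordinates of its ends. Use one bit of the color as the class and another as the orientation. Then $d=2^n/4$, frames have $O((\Delta+1)n)$ bits, and the soundness error is $4T^22^{-n}$. The verifier is efficient: it converts the stored neighbor into an edge color and tests that the remaining $n-2$ bits of the color are in the state $|+\rangle^{\otimes(n-2)}$.

### 4.2 General Chains

Large girth is a special property. We now allow dense chains, in which any frame can follow any other. The following conditions involve only the classical process.

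**Definition 1.** The chain is *$(r,\beta,m,\kappa)$-traceable with delay $k$*, where $m\ge1$, if the following hold for every $t\ge1$ and every possible value $h$ of $h_{t-1}$.

1. For all $x,u$ we have $P(x,u)\le r$ and $R_{h,u}(x)\le r$.
2. For each $u$ there are sets $A_{h,u},C_{h,u}\subseteq\mathcal X$ with $|C_{h,u}|\le m$ such that $R_{h,u}(\mathcal X\setminus A_{h,u})\le\beta$, and $R_{h,z}(A_{h,u})\le\beta$ for all $z\notin C_{h,u}$.
3. For each $u$ we have $\sum_xP(x,u)\le\kappa$.

Condition 2 says that one test on the previous frame separates $u$ from all but $m$ alternatives. The signs will separate it from the remaining ones.

The next lemma bounds the weight of forged frames, whatever the prover has stored. We state it for projectors of any rank, as needed in Section 4.3. Let $\Omega_z$ be the diagonal matrix with entries $\omega(x,z)$, $x\in\mathcal X$.

**Lemma 3** (Forgery). *Let $\omega$ be generic. Let $(\Pi^0_z)_{z\in\mathcal X}$ be real orthogonal projectors on $\mathbb C^{\mathcal X}$ that do not depend on $\omega$. Put $\ell_z(x)=\langle x|\Pi_z^0|x\rangle$ and $\Pi_z=\Omega_z\Pi_z^0\Omega_z$. Suppose that $P(x,u)\le r$ and $\ell_z(x)\le r$ for all $x,u,z$. Suppose also that there are fixed sets $A_u,C_u$ with $|C_u|\le m$ and $\sum_{x\in A_u}\ell_z(x)\le\beta$ for all $z\notin C_u$.*

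*Then there is a function $\Gamma(\omega)$ with $\|\Gamma\|_q=O(mr\log N)$ such that the following holds. For every $\omega$, all vectors $v_x$ and all operators satisfying (2), the vectors $\varphi_u=\sum_xM(x,u)|x\rangle\otimes v_x$ obey*
$$\sum_u\sum_{z\ne u}\|(\Pi_z\otimes U_{z,u})\varphi_u\|^2\le(2\beta+\Gamma)\sum_x\|v_x\|^2+2\sum_u\sum_{x\notin A_u}P(x,u)\|v_x\|^2.$$

*Proof.* Note that $\sum_u\|\varphi_u\|^2=\sum_x\|v_x\|^2$.

**Pairs with $z\notin C_u$.** Write $\varphi_u=\varphi_u'+\varphi_u''$, where $\varphi'_u$ contains the terms with $x\in A_u$. If $\mathbf 1_{A_u}$ is the corresponding coordinate projector, then
$$\|\Pi_z\mathbf 1_{A_u}\|^2\le\operatorname{Tr}(\mathbf 1_{A_u}\Pi_z)\le\beta.$$
Together with (2) this gives
$$\sum_{z\notin C_u}\|(\Pi_z\otimes U_{z,u})\varphi_u\|^2\le2\beta\|\varphi_u'\|^2+2\|\varphi_u''\|^2.$$
Summing over $u$ gives the terms of the claim that do not involve $\Gamma$.

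**Pairs with $z\in C_u\setminus\{u\}$.** Taking a direct sum over these pairs, define
$$c_x=\bigoplus_{(u,z)}\sqrt{P(x,u)}\,\omega(x,u)\,\omega(x,z)\,\Pi_z^0|x\rangle,\qquad\Gamma=\Big\|\sum_xc_xc_x^\top\Big\|.$$
Since $\|U_{z,u}\|\le1$, these pairs contribute at most
$$\sum_{(u,z)}\|(\Pi_z\otimes I)\varphi_u\|^2=\Big\|\sum_xc_x\otimes v_x\Big\|^2\le\Gamma\sum_x\|v_x\|^2.$$

It remains to bound $\Gamma$. We have $\|c_x\|^2=\sum_{(u,z)}P(x,u)\ell_z(x)\le mr$. In the matrix $\sum_x\mathbb E\,c_xc_x^\top$, the block indexed by $(u,z),(u',z')$ vanishes unless $\{u,z\}=\{u',z'\}$. The diagonal block at $(u,z)$ is $\Pi_z^0\operatorname{diag}(P(\cdot,u))\Pi_z^0$, which has norm at most $r$. So the matrix is a direct sum of positive semidefinite matrices with at most two such diagonal blocks each, and its norm is at most $2r$. Lemma 1 completes the proof. ∎

The world keeps the state $|p_u\rangle$ rather than an exact copy of $u$, so forgeries for different $u$ can interfere. The next lemma bounds this effect.

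**Lemma 4.** *For all vectors $e_u$,*
$$\Big\|\sum_u|g(u)\rangle|p_u\rangle\otimes e_u\Big\|^2\le\|M\|^2\sum_u\|e_u\|^2.$$
*If $\omega$ is generic and Condition 3 holds, then $\mathbb E\|M\|^2=O(\kappa+\log N)$.*

*Proof.* The vectors $|p_u\rangle$ are the columns of $M^\top$. Apply the operator norm bound within each label class and add the results. For the second claim use Lemma 1 with $c_x=|p_x\rangle$. These are unit vectors, and $\sum_x\mathbb E\,c_xc_x^\top$ is diagonal with entries $\sum_xP(x,u)\le\kappa$. ∎

**Theorem 3** (General Chains). *Let the chain be $(r,\beta,m,\kappa)$-traceable with delay $k$, let $\omega$ be generic, and let $T\ge1$. There is a function $\delta(\omega)$ with*
$$\mathbb E\,\delta=O\Big(T\sqrt{(\kappa+\log N)(\beta+mr\log N)}\Big)$$
*such that, for every value of $\omega$, Protocol 1 has the following properties.*

- *(Completeness) If $\mathbf P$ forwards the frames, $\mathbf V$ never aborts, and its outputs, the records and the world follow the honest law.*
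- *(Soundness) For every real-time prover, which may depend on $\omega$:*
  1. *The probability that $\mathbf V$ outputs a wrong label within $T$ rounds is at most $\delta^2$.*
  2. *Suppose that after round $t\le T$ we measure all frames held by $\mathbf V$, the records and the world. Then for every event $\mathcal B$,*
$$\Pr[\text{no abort and }\mathcal B]\le\Big(\sqrt{\Pr\nolimits_{\rm honest}[\mathcal B]}+\delta\Big)^2.$$

*Proof.* Write $\Pr[h,x]$ for $\Pr[h_{t-1}=h,\,x_{t-1}=x]$ and $\Pr[h;u]$ for $\Pr[h_{t-1}=h,\,x_t=u]$. The Markov property gives $\Pr[h,x]P(x,u)=\Pr[h;u]R_{h,u}(x)$. Hence
$$\sqrt{\Pr[h;u]}\,|B_{h,u}\rangle=\sum_{x_{0:t-1}\text{ with view }h}a(x_{0:t-1},u)\,|x_{0:t-1}\rangle.\tag{3}$$

**Completeness.** By (3), the state (1) is fixed by the test of round $t$. The test commutes with the measurements of earlier views.

**Soundness.** Call a vector *faithful* if it has the form
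$$\Psi_t[b]=\sum_{x_{0:t}}a(x_{0:t})\,|x_{0:t}\rangle\,|g(x_{0:t})\rangle\,|p_{x_t}\rangle\otimes b(h_t,x_t),\qquad\|b(h_t,x_t)\|\le1,$$
where $b$ belongs to the prover. This allows the prover to hold a complete copy of the latest frame. The state after round 0 is faithful. We show that one round maps a faithful vector to a faithful vector plus a small error.

Start from $\Psi_{t-1}[b]$. For each view $h$, identify $|\sigma_{h,x}\rangle$ with $|x\rangle$ and put
$$v_{h,x}=\sqrt{\Pr[h,x]}\,b(h,x),\qquad\varphi_{h,u}=\sum_xM(x,u)|x\rangle\otimes v_{h,x},\qquad\Pi_{h,z}=|B_{h,z}\rangle\langle B_{h,z}|.$$
Different views occupy orthogonal subspaces. Let $y(h)$ be the labels in $h$, and let $U^h$ be the prover's action after seeing $h$. Then
$$S_t\Psi_{t-1}[b]=\sum_{h,u,z}(\Pi_{h,z}\otimes U^h_{z,u})\varphi_{h,u}\otimes|z\rangle_{F_t}\,|y(h),g(u)\rangle_Y\,|p_u\rangle_W.\tag{4}$$

When $z=u$ the signs cancel, and
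$$(\Pi_{h,u}\otimes U^h_{u,u})\varphi_{h,u}=\sqrt{\Pr[h;u]}\,|B_{h,u}\rangle\otimes b'(h,u),$$
$$\text{where}\quad b'(h,u)=U^h_{u,u}\sum_xR_{h,u}(x)\,b(h,x).$$
We have $\|b'\|\le1$, and $h_{t-1}$ is a function of $h_t$. By (3), the terms with $z=u$ form a faithful vector $\Psi_t[b']$.

For the terms with $z\ne u$, first apply Lemma 4. Then apply Lemma 3 for each $h$, with $\Pi_z^0$ the projector onto $\sum_x\sqrt{R_{h,z}(x)}|x\rangle$, so that $\ell_z=R_{h,z}$. Call the resulting function $\Gamma_h$. Since $\|v_{h,x}\|^2\le\Pr[h,x]$, Condition 2 gives
$$\sum_u\sum_{x\notin A_{h,u}}P(x,u)\|v_{h,x}\|^2\le\beta\Pr[h_{t-1}=h].$$
Therefore
$$\|S_t\Psi_{t-1}[b]-\Psi_t[b']\|^2\le\delta_t^2:=\|M\|^2\sum_h\Pr[h_{t-1}=h]\,(4\beta+\Gamma_h).$$

The number $\delta_t$ does not depend on the prover, and the weights $\Pr[h_{t-1}=h]$ do not depend on $\omega$. By Cauchy–Schwarz, $\delta=\sum_{t=1}^T\delta_t$ has the stated mean. Lemma 2 gives the first soundness claim.

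For the second claim, a faithful vector gives every measurement outcome at most its honest probability. Its projection onto $\mathcal B$ thus has norm at most $\sqrt{\Pr_{\rm honest}[\mathcal B]}$. By Lemma 2, the actual non-aborting vector is within $\delta$ of a faithful one. ∎

For example, let $f$ predict the next label from the frames, with standard risk $\varepsilon$. Under any real-time attack, the probability that $\mathbf V$ has not aborted and $f$ is wrong *about the real world* is at most $(\sqrt\varepsilon+\delta)^2$. No robustness property of $f$ is required.

#### 4.2.1 Reversible dynamics with noise

Fix $0<p<1/2$. Let the frames be $(y,s)\in\{0,1\}\times\{0,1\}^n$ with label $y$, and let the labels form any Markov chain. Given the labels, $s_0$ is uniform and
$$s_t=\Lambda_{y_{t-1}}(s_{t-1})\oplus\xi_t.$$
Here $\Lambda_0,\Lambda_1$ are arbitrary permutations of $\{0,1\}^n$, and the bits of all the $\xi_t$ are independent Bernoulli$(p)$ variables. When both permutations are the identity, we call the chain the *noisy cube*.

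**Corollary 1.** *There is $c=c(p)>0$ such that Theorem 3 holds with $\mathbb E\,\delta=O(Te^{-cn})$ for all these chains with $k=\infty$, and for the noisy cube with $k=1$.*

*Proof.* The view fixes the label $y$ of the previous frame $x=(y,s)$. Consider the bits of $\Lambda_y(s)$ under a nonzero posterior $R_{h,u}$, where $u=(y',s')$. They are independent.

- If $k=\infty$ or $t=1$, bit $i$ equals $s_i'$ with probability $1-p$.
- If $k=1$ and $t\ge2$, let $w=s_{t-2}$. Bit $i$ is uniform when $w_i\ne s_i'$. Otherwise it differs from $s'_i$ with probability $p^2/(p^2+(1-p)^2)$, which lies in $[p^2,p]$.

So Condition 1 holds with $r=(1-p^2)^n$. In both cases, flipping $s_i'$ lowers the probability that bit $i$ equals the original $s'_i$ by at least $\gamma=1/2-p$, and leaves the laws of the other bits unchanged.

Let $C_{h,u}$ contain the frames whose $n$-bit part is within Hamming distance $\theta n$ of $s'$. Let $A_{h,u}$ be the event that the number of agreements between $\Lambda_y(s)$ and $s'$ is at least its mean under $R_{h,u}$ minus $\gamma\theta n/2$. If $R_{h,u}=0$, take $A_{h,u}=\emptyset$. Hoeffding's inequality gives Condition 2 with $\beta=e^{-\gamma^2\theta^2n/2}$.

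The number $m$ is twice the volume of a Hamming ball of radius $\theta n$, so a small constant $\theta$ gives $mr=e^{-\Omega(n)}$. Condition 3 holds with $\kappa=2$. ∎

By Markov's inequality, all but an exponentially small fraction of sign patterns give exponentially small error over exponentially many rounds.

On the noisy cube with $k=1$, the verifier holds two quantum frames at a time and reads every frame one round late. With efficiently computable signs it is also efficient. Its test removes two signs, applies $n$ controlled one-qubit rotations, checks for the all-zero string, and undoes these operations.

### 4.3 Noisy Channels

Protocol 1 can abort because of a single corrupted qubit. We now modify it for the noisy cube with $k=1$, so that small perturbations are corrected. We keep the values $r,\beta,m$ and the sets $A_{h,u},C_{h,u}$ from Corollary 1.

Let $\mathcal E=\{e\in\{0,1\}^{n+1}:|e|\le\alpha n\}$, and put $L=|\mathcal E|$ and $L'=Lp^{-2\alpha n}$. A real-time prover is *$\alpha$-bounded* if each of its isometries has the form
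$$\sum_{e,e'\in\mathcal E}X^eZ^{e'}\otimes V_{e,e'},$$
where $X$ and $Z$ are Pauli operators. This includes every prover that selects at most $\alpha n$ qubits of each frame, using its memory, and acts arbitrarily on them. The label qubit may be among them.

Let $\Pi^0_{h,z}$ project onto the span of the vectors $\sum_xf(x)\sqrt{R_{h,z}(x)}|x\rangle$, where $f$ is a polynomial of degree at most $\alpha n$. Its rank is at most $L$. Under $R_{h,z}$, an orthonormal basis of these polynomials consists of products of at most $\alpha n$ standardized bits. Each standardized bit has square at most $p^{-2}$. Hence
$$\langle x|\Pi^0_{h,z}|x\rangle\le L'R_{h,z}(x).\tag{5}$$

Let $\Omega'_h$ be the diagonal matrix with entries $\omega(x_{t-2},x)$, or the identity if $t=1$. Define
$$\Pi_{h,z}=\Omega_h'\Omega_z\Pi^0_{h,z}\Omega_z\Omega_h',\qquad\nu=L\max_{h,\,z\ne z'}\|\Pi_{h,z}\Pi_{h,z'}\|.$$
Call $x$ *plausible* for $h$ if $\sum_{u:\,x\notin A_{h,u}}P(x,u)\le\sqrt\beta$. By Markov's inequality, $x_{t-1}$ is implausible with honest probability at most $\sqrt\beta$.

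> **Protocol 2.** Replace step 1 of Protocol 1 by the following. Measure whether the stored frame is plausible, and abort if it is not. Then apply to the stored frame and the new frame a two-outcome measurement whose successful Kraus operator is
> $$D_h=(1+\nu)^{-1/2}\sum_z\sum_{e\in\mathcal E}\Pi_{h,z}\otimes|z\rangle\langle z\oplus e|\otimes|e\rangle.$$
> Abort on the other outcome. Set the register $|e\rangle$ aside.

The norm of a sum of $L$ projectors $\Pi_i$ equals the norm of the block matrix $(\Pi_i\Pi_j)_{i,j}$, which here is at most $1+\nu$. So $D_h^\dagger D_h\le I$ and the measurement is well defined. We do not claim that it is efficient.

**Lemma 5.** *For generic $\omega$, $\mathbb E\,\nu=O(L^2\sqrt{nL'r})$.*

*Proof.* We have $\|\Pi_{h,z}\Pi_{h,z'}\|=\|\Pi^0_{h,z}\Omega_z\Omega_{z'}\Pi^0_{h,z'}\|$. In real orthonormal bases of the two ranges, this matrix has at most $L$ rows and columns. Each entry has the form $\sum_x\lambda_x\omega(x,z)\omega(x,z')$, with $\sum_x\lambda_x^2\le L'r$ by (5). By Khintchine's inequality its $L^{2q}$ norm is $O(\sqrt{qL'r})$, and this uses only $4q$-wise independence.

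The projectors depend on $h$ only through its last frame and last label, so there are $N^{O(1)}$ entries in all. Their maximum absolute value thus has mean $O(\sqrt{nL'r})$. Each operator norm is at most $L$ times this maximum. ∎

**Theorem 4** (Noisy Channels). *For every $0<p<1/2$ there are $\alpha,c>0$ such that the following holds for the noisy cube with generic signs. For each $T$ there is a function $\delta(\omega)$ with $\mathbb E\,\delta=O(Te^{-cn})$ for which Protocol 2 has these properties.*

- *(Completeness) For every $\alpha$-bounded prover, the joint law of the verifier's corrected frames, the records and the world after round $T$ is within total variation distance $2\delta$ of the honest law. An abort counts as a separate outcome.*
- *(Soundness) For every real-time prover, $\mathbf V$ outputs a wrong label within $T$ rounds with probability at most $\delta^2$.*

*Proof.* **Soundness.** Call a vector *synchronized* if it has the form
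$$\Phi=\sum_{h,x}|h\rangle\,|x\rangle\,|y(h)\rangle_Y\,|p_x\rangle_W\otimes v_{h,x},\qquad\sum_{h,x}\|v_{h,x}\|^2\le1.$$
Here $x$ is the stored frame, and its label is the last label in $h$. The vector $v_{h,x}$ includes the prover's memory and the registers set aside. The initial state is synchronized.

Let $J$ be the plausibility projector. It commutes with the actions of nature and the prover. So $S_t\Phi$ is $(1+\nu)^{-1/2}$ times the expression (4), formed from the coefficients of $J\Phi$, with $U^h_{z,u}$ replaced by
$$\widetilde U^h_{z,u}=\sum_{e\in\mathcal E}|e\rangle\otimes U^h_{z\oplus e,u}.$$
The operators $\widetilde U^h/\sqrt L$ satisfy (2), and $\|\widetilde U^h_{u,u}\|\le1$. The terms with $z=u$ thus equal $\mathsf D_tJ\Phi$, where $\mathsf D_t$ is a linear contraction that maps synchronized vectors to synchronized vectors.

For the remaining terms, absorb $\Omega'_h$ into $v_{h,x}$. Apply Lemma 4, and then Lemma 3 with parameters $L'r$ and $L'\beta$, as (5) permits. Only plausible $x$ occur, so the squared norm of these terms is at most
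$$\varepsilon^2:=\|M\|^2L\Big(2L'\beta+2\sqrt\beta+\max_h\Gamma_h\Big).$$
There are only $O(N)$ distinct functions $\Gamma_h$. Their $L^q$ bounds therefore give $\mathbb E\max_h\Gamma_h=O(mL'rn)$.

Put $\delta=T(\varepsilon+\beta^{1/4}+\nu)$. The quantities $\beta$ and $mr$ decay exponentially, at rates that do not depend on $\alpha$. The exponential growth rates of $L$ and $L'$ tend to zero with $\alpha$. So Lemmas 4 and 5 and Cauchy–Schwarz give $\mathbb E\,\delta=O(Te^{-cn})$ for small $\alpha$. Soundness follows from Lemma 2 with $\Phi_t=\mathsf D_tJ\Phi_{t-1}$.

**Completeness.** Consider $\Psi_{t-1}[b]$, where each $b(x_{0:t-1})$ is a unit vector and $b$ is a polynomial of degree at most $\alpha n$ in the last frame. This vector is synchronized, and the initial state has this form. By the degree bound, $\Pi_{h,u}\otimes I$ fixes the corresponding $\varphi_{h,u}$. Hence $\mathsf D_t\Psi_{t-1}[b]=(1+\nu)^{-1/2}\Psi_t[b']$, where
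$$b'(x_{0:t-1},u)=\sum_{e,e'\in\mathcal E}(-1)^{e'\cdot u}\,|e\rangle\otimes V^h_{e,e'}\,b(x_{0:t-1}).$$
This has degree at most $\alpha n$ in $u$. It is a unit vector by (2), because $U^h_{z,u}=0$ whenever $z\oplus u\notin\mathcal E$.

The projector $J$ changes $\Psi_{t-1}[b]$ by at most $\beta^{1/4}$ in norm. Therefore
$$\|S_t\Psi_{t-1}[b]-\Psi_t[b']\|\le\varepsilon+\beta^{1/4}+\nu.$$
By Lemma 2, the final non-aborting vector is within $\delta$ of a unit vector whose measurement has the honest law. Every event thus has probability at least its honest probability minus $2\delta$. ∎

### 4.4 Limits

Call a verifier *complete* if, on an untampered stream, it never aborts and outputs the true labels. We first show that coherence and memory cannot be dropped, and that the real-time restriction is needed on the noisy cube.

**Proposition 1.** *Suppose that each label is a uniform bit given the previous frame. Every complete verifier can be made to output a wrong value for $y_2$ in each of the following cases.*

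1. *Frames are measured when emitted. A real-time prover succeeds with probability $1/2$.*
2. *Frames are independent and uniform. A real-time prover succeeds with probability $1/2$ if $\omega\equiv1$, and with probability at least $1/4$ on average over generic $\omega$.*
3. *The source is the noisy cube, with any signs. A prover with lookahead 1 succeeds with probability 1.*

*Proof.* (1) Forward $x_1$ and continue the chain from $x_1$ with fresh randomness.

(2) If $\omega\equiv1$, substitute fresh samples. In general, copy $x_1$ in the computational basis to a register $A$ and forward the frame. On receiving $x_2$, multiply by $\omega(x_1,x_2)$. This decouples $F_2,Y_2,W$ from all other registers. Now apply a unitary to $A$ and use it as the world register of a simulation.

Let $s_i$ be the singular values of $M$. The best unitary gives overlap $\sum_is_i/N$ with $\Psi_1$, where $A$ takes the place of $W$. We have $\sum_is_i^2=N$ and
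$$\mathbb E\sum_is_i^4=\sum_{x,x'}\mathbb E\langle p_x|p_{x'}\rangle^2\le2N.$$
By Hölder's inequality the squared overlap is at least $N/\sum_is_i^4$, whose mean is at least $1/2$ by Jensen's inequality. A complete verifier avoids aborting with probability at least the squared overlap. Its output is independent of $y_2$.

(3) Let $\bar x$ be $x$ with its label flipped. While holding $x_1,x_2$, multiply by $\omega(x_1,x_2)\omega(x_1,\bar x_2)$. While holding $x_2,x_3$, multiply by $\omega(x_2,x_3)\omega(\bar x_2,x_3)$ and replace $x_2$ by $\bar x_2$. The result is the honest state with $Y_2$ flipped. ∎

Finally, a patient prover can move slowly from the real world to a simulated one, passing through superpositions of the two.

**Theorem 5** (Finite Lifetime). *Let $g$ be constant and let $\mathcal D$ be stationary with full support. Suppose that the matrix $\sqrt{\mathcal D(x)/\mathcal D(u)}\,P(x,u)$ has second singular value $\lambda<1$. For every $\omega$ and $\eta\in(0,1)$ there are a real-time prover and a time*
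$$T=O\Big(\frac{N^2\log(N/\eta)}{\eta(1-\lambda)}\Big)$$
*with the following property. The joint state of the world and the delivered frames $F_0,\dots,F_T$, before any action by $\mathbf V$, has root fidelity at least $1-\eta$ with the product of their honest marginals.*

*Proof.* Omit the records, so that $K|u\rangle=|u\rangle|p_u\rangle$. Define an isometry $E$ and a state $\Phi$ by
$$E|u\rangle=\sum_x\sqrt{\mathcal D(x)/\mathcal D(u)}\,M(x,u)|x\rangle|u\rangle,\qquad\Phi=\sum_x\sqrt{\mathcal D(x)}|x\rangle|p_x\rangle.$$
The isometries $H_0=I$ and $H_{t+1}=(H_t\otimes I)E$ satisfy $\Psi_t=(H_t\otimes I)\Phi$.

Put $\Theta=(E^\dagger\otimes I)(I\otimes K)=KE^\dagger$. The matrix $E^\dagger K$ is the transpose of the matrix in the statement. Its top left and right singular vectors both equal $\sqrt{\mathcal D}$, and $K\sqrt{\mathcal D}=E\sqrt{\mathcal D}=\Phi$. Therefore
$$\big\|\Theta^{\ell+1}-|\Phi\rangle\langle\Phi|\big\|\le\lambda^\ell.$$

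The prover has a control qubit, initially $|0\rangle$, and registers $A_1,A_2$ in a state $\chi$ chosen below. In each round it takes a fresh garbage register and acts coherently as follows.

- If the control is 0, it forwards the frame. It marks the garbage as nonzero on the subspace where $A_1A_2$ is orthogonal to $\chi$.
- If the control is 1, it absorbs nature's frame. The vector $E|u\rangle$ on $A_2F_t$ is mapped to $|u\rangle_{A_2}$ with zero garbage, and the orthogonal complement of the range of $E$ is mapped to nonzero garbage. It then applies $K$ to $A_1$ and delivers the resulting frame.

For the analysis, project all garbage onto zero and apply $H_t^\dagger$ to the delivered frames. This leaves a single register $V$ in their place. One round then acts as
$$\mathcal T=|0\rangle\langle0|\otimes\Theta_{VW}\otimes|\chi\rangle\langle\chi|+|1\rangle\langle1|\otimes\Theta_{VA_1}\otimes\Theta_{A_2W}.$$
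So $\mathcal T^{\ell+1}$ is within $2\lambda^\ell$ of the projector onto the span of the orthonormal vectors
$$|\mathrm{real}\rangle=|0\rangle\,\Phi_{VW}\,\chi_{A_1A_2},\qquad|\mathrm{sim}\rangle=|1\rangle\,\Phi_{VA_1}\Phi_{A_2W}.$$

Let $\sqrt{\mu_i}$ be the Schmidt coefficients of $\Phi$. Contracting $\Phi_{VA_1}\Phi_{A_2W}$ with $\langle\Phi|_{VW}$ gives a vector of norm $\gamma=(\sum_i\mu_i^3)^{1/2}\ge1/N$. Take $\chi$ to be its normalization. A rotation of the control by an angle $\theta$, compressed to the span above, is then
$$\begin{pmatrix}\cos\theta&-\gamma\sin\theta\\ \gamma\sin\theta&\cos\theta\end{pmatrix}.$$
This is a rotation by $\arctan(\gamma\tan\theta)$, scaled by a factor of at least $\cos\theta$.

The prover runs $j\ge2$ epochs. In each it rotates the control by $\theta$, where $\gamma\tan\theta=\tan(\pi/(2j))$, and then plays $\ell+1$ rounds. The initial state is $|\mathrm{real}\rangle$, so the final amplitude of $|\mathrm{sim}\rangle$ is at least
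$$\cos^j\theta-2j\lambda^\ell\ge1-O(N^2/j)-2j\lambda^\ell.$$
This is at least $1-\eta$ for suitable $j=O(N^2/\eta)$ and $\ell=O(\log(j/\eta)/(1-\lambda))$. In $|\mathrm{sim}\rangle$ the frames and the world are independent and have their honest marginals. ∎

Apply this to the noisy cube with a constant label, where $\lambda=1-2p$. After $2^{O(n)}$ rounds, with probability close to one, Protocol 1 has not aborted and its last frame disagrees with the world in about half of the positions. This event has exponentially small honest probability. The same attack works against any complete verifier that retains the frames. Together with Corollary 1, it shows that the second soundness guarantee of Theorem 3 has lifetime $2^{\Theta(n)}$ for this source.

If $\omega\equiv1$, the same source is a product of $n$ two-state chains. Attacking each of them with $\eta=1/(100n)$ takes only $O(n\log n)$ rounds. So the signs cannot be removed from Corollary 1.

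## 5 Future Work

We showed that, for suitable coherent sources with memory and a trusted start, a learner can tie its inputs to the world that produced them, provided the adversary cannot hold frames back for too long.

Several questions remain. Our signs couple all coordinates of a frame, and we do not know whether local interactions can give an exponential lifetime. Traceability is a sufficient condition, and an exact description of the sources that resist simulation is open. It would also be useful to tolerate approximate models and to make Protocol 2 efficient. Finally, one can ask for a classical verifier. The impersonation attack of Qian and Zhandry [2026] on classical channels suggests that this would need computational assumptions.

## References

H. Barnum. Quantum secure identification using entanglement and catalysis. arXiv:quant-ph/9910072, 1999.

H. Barnum, C. Crépeau, D. Gottesman, A. Smith, and A. Tapp. Authentication of quantum messages. *FOCS*, 2002.

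K. Barooti, G. Głuch, and R. Urbanke. Provable adversarial robustness in the quantum model. arXiv:2112.09625, 2021.

C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 1997.

N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *COLT*, 1995.

K.-M. Chung, Y. Lee, H.-H. Lin, and X. Wu. Constant-round blind classical verification of quantum sampling. *EUROCRYPT*, 2022.

S. Fehr and L. Salvail. Quantum authentication and encryption with key recycling. *EUROCRYPT*, 2017.

G. Głuch, K. Barooti, and R. Urbanke. Breaking a classical barrier for classifying arbitrary test examples in the quantum model. *AISTATS*, 2023.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

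M. Gu, K. Wiesner, E. Rieper, and V. Vedral. Quantum mechanics can reduce the complexity of classical models. *Nature Communications*, 2012.

Y. T. Kalai, D. Khurana, and J. Raizes. The entire quantum computer on a classical leash. arXiv:2610.31775, 2026.

F. Lazebnik and V. A. Ustimenko. Explicit construction of graphs with an arbitrary large girth and of large size. *Discrete Applied Mathematics*, 1995.

D. W. Leung. Quantum Vernam cipher. *Quantum Information and Computation*, 2002.

M. Malik, O. S. Magaña-Loaiza, and R. W. Boyd. Quantum-secured imaging. *Applied Physics Letters*, 2012.

Y. Mo and B. Sinopoli. Secure control against replay attacks. *Allerton*, 2009.

D. Nagaj, O. Sattath, A. Brodutch, and D. Unruh. An adaptive attack on Wiesner's quantum money. *Quantum Information and Computation*, 2016.

C. Portmann. Quantum authentication with key recycling. *EUROCRYPT*, 2017.

L. Qian and M. Zhandry. Impersonating quantum secrets over classical channels. arXiv:2601.01058, 2026.

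C. Schön, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf. Sequential generation of entangled multiqubit states. *Physical Review Letters*, 2005.

C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
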